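# Sharp Almost-Sure Averaging Bounds for Constant-Gain Algorithms with Nonnegative Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constant-gain recursion $h_{k+1}=h_k-\epsilon f_k'(h_k)$ is compared, path by path, with the recursion $\{g_k\}$ driven by the mean losses. The losses are continuous, convex and nonnegative on a Hilbert space of dimension $d$, and the mean losses are bounded near the averaged trajectory. Let $\delta$, at least of order $\epsilon$, bound $\epsilon$ times the partial sums of the centered losses near that trajectory. No dependence, smoothness or Lipschitz condition is imposed. For $3\le d<\infty$, we show that the worst possible value of $\min\{1,\max_k|h_k-g_k|\}$ over one unit of normalized time has the exact order**

$$\min\{1,\ \delta^{1/4}+(\delta\log d)^{1/2}\}.$$

**For the LMS algorithm the exact order is $\min\{1,\delta\log d\}$. In infinite dimensions, if the mean losses are uniformly bounded on bounded sets, almost-sure averaging follows from a strong law of large numbers that holds uniformly on bounded sets at rate $o(1/\log N)$. It can fail, even for LMS, at rate $O(1/\log N)$. Under additional smoothness conditions, we bound the deviation above and below by the partial sums of the gradient noise, with the dimension appearing explicitly only in a remainder.**

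***Index Terms*—Adaptive filtering, almost-sure bounds, method of averaging, convex losses, high dimension.**

## I. Introduction

An adaptive filter is run on a single record of data, so one would like to know what it does on that record. The standard example is the LMS algorithm

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon Y_k(\psi_{k+1}-\langle Y_k,h_k^\epsilon\rangle),\tag{1.1}$$

with regressors $Y_k\in\Re^d$, desired responses $\psi_{k+1}$ and gain $\epsilon>0$. It is the case $f_k(x)=\frac12(\psi_{k+1}-\langle Y_k,x\rangle)^2$ of

$$h_{k+1}^\epsilon=h_k^\epsilon-\epsilon f_k'(h_k^\epsilon),\tag{1.2}$$

where $f_k$ is a nonnegative convex loss and $f_k'$ is a subgradient. Other choices of loss give the sign algorithm, the least-mean-fourth algorithm, and stochastic gradient descent for logistic or hinge loss. The method of averaging replaces (1.2) by

$$g_{k+1}^\epsilon=g_k^\epsilon-\epsilon\bar f_k'(g_k^\epsilon),\qquad g_0^\epsilon=h_0^\epsilon=h_0,\tag{1.3}$$

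where $\bar f_k$ is the expectation, or a time average, of the losses.

Kushner and Shwartz [9] justified this replacement for LMS in the sense of weak convergence. Kouritzin [6] obtained almost-sure bounds by estimating $|h_k^\epsilon-g_k^\epsilon|$ in terms of partial sums of the data. Joslin and Heunis [5] later proved a law of the iterated logarithm. Pathwise results for linear algorithms with decreasing gain include Kouritzin [7] and, in Banach space, Walk and Zsidó [16].

These results either fix the dimension or assume that the norms of the individual data are bounded on average. The bound in [6], for instance, carries the Bellman–Gronwall factor $\exp\{\epsilon\sum_k|Y_k|^2\}$. For inputs of unit power and $T/\epsilon$ steps, this is about $e^{Td}$.

High-dimensional limits are available for independent samples; see, e.g., Collins-Woodfin and Paquette [3]. For a finite sample processed repeatedly in an arbitrary order, Nedić and Bertsekas [12], Cai, Lin and Diakonikolas [2], and Liu and Zhou [11] bound the objective value. They assume that each loss is Lipschitz or smooth, with constants that typically grow as a power of $d$.

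In this paper we ask how much of the averaging principle follows from the law of large numbers alone. We assume only that the partial sums of $\epsilon(f_k-\bar f_k)$ are at most $\delta$ near the averaged trajectory, where the $\bar f_k$ are bounded. We then determine the worst possible deviation up to universal constants. In particular, such a hypothesis forces the deviation to vanish precisely when $\delta\log d\to0$. To our knowledge, neither this threshold nor the sharp deviation bounds were previously known, even for LMS.

The logarithm comes from the dyadic argument of Rademacher and Menshov, in the form used by Kwapień and Pełczyński [8] for triangular sums. Its closest algorithmic precedents are the convergence rates of Oswald [13] for successive over-relaxation and of Oswald and Zhou [14] for Kaczmarz methods, both for linear equations. Our high-dimensional examples exploit the same harmonic growth as the classical lower bounds for triangular truncation. We also use two standard devices: comparing trajectories through the subgradient inequality [1], and viewing a group of steps as one approximate subgradient step [12].

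What allows the dyadic argument to work for nonlinear, nonsmooth losses is nonnegativity. A bound on the sum of the losses over a block also bounds their sum over every subset of the block. We show that this property passes to the subgradients that the algorithm actually uses, although they are evaluated at different points.

Section II gives the conditions, the results and some examples. The proofs are in Section III, and Section IV discusses the role of the hypotheses. Four supporting lemmas are proved in the Appendix.

## II. Main Results

Let $H$ be a real Hilbert space of dimension $d\le\infty$. The subgradients in (1.2) and (1.3) may be chosen arbitrarily, and we usually omit the superscript $\epsilon$. Logarithms are natural. The letters $C$ and $c$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Put

$$S_n\triangleq\sum_{k=0}^{n-1}(f_k-\bar f_k),\qquad \ell=\ell_N\triangleq1+\log\min\{d,N\}.\tag{2.1}$$

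Fix a gain $\epsilon>0$ and a number of steps $N\ge1$. The following conditions concern a single path and involve a set $\mathcal K\subset H$ and numbers $M>0$, $\gamma\ge1$ and $\delta>0$.

**(C0)** Each $f_k$ and each $\bar f_k$ is continuous, convex and nonnegative on $H$.

**(C1)** The set $\mathcal K$ contains the closed unit ball about each of $g_0,\dots,g_N$. Moreover, $\bar f_k\le M$ on $\mathcal K$ for $k<N$, and $\epsilon NM\le\gamma$.

**(C2)** We have $\epsilon M\le\delta$, and $\epsilon|S_n(x)|\le\delta$ for all $x\in\mathcal K$ and $n\le N$.

Thus $\gamma$ is the normalized length of the time frame and $\delta$ is the error in the law of large numbers. The usual choice is $\bar f_k=Ef_k$, but any sequence satisfying the conditions is allowed.

*Remark 2.1:* If $\varphi$ is convex and $0\le\varphi\le\theta$ on the ball of radius $r$ about $x$, the subgradient inequality gives $|\varphi'(x)|\le\theta/r$. In particular, (C0) and (C1) imply $|g_{k+1}-g_k|\le\epsilon M$.

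**Proposition 2.1:** There is a universal constant $C_0$ such that the following hold under (C0)–(C2).

(i) If $\beta\triangleq C_0\gamma(\sqrt\delta+\delta\ell)\le1$, then
$$\max_{k\le N}|h_k-g_k|^2\le\beta .$$

(ii) If all $f_k$ and $\bar f_k$ are polynomials of degree at most two and $\delta\le1/12$, then
$$\max_{k\le N}|h_k-g_k|\le C_0\gamma^{3/2}\delta\ell .$$

Part (ii) covers LMS and the sliding-window versions of it considered in [6].

To describe the sharpness of these bounds, let $\Omega(\delta,d)$ be the supremum of $\min\{1,\max_{k\le N}|h_k-g_k|\}$ over all systems in $\Re^d$, with any $\epsilon$ and $N$, that satisfy (C0)–(C2) with $\gamma=1$. Let $\Omega_{\rm LMS}(\delta,d)$ be the same supremum restricted to LMS losses $f_k$ and quadratic $\bar f_k$.

**Proposition 2.2:** For $3\le d<\infty$ and $0<\delta\le1$,

$$\Omega(\delta,d)\asymp\min\{1,\ \delta^{1/4}+(\delta\log d)^{1/2}\},\qquad \Omega_{\rm LMS}(\delta,d)\asymp\min\{1,\ \delta\log d\}.$$

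The lower bounds hold already for periodic data, with every $\bar f_k$ equal to the average loss over a period.

Next we fix one random data stream and let the gain tend to zero.

**Proposition 2.3:** (i) Suppose that, almost surely, (C0) holds, $\sup_k\bar f_k$ is bounded on bounded sets, and

$$\sup_{|x|\le R}|S_N(x)|=o(N/\ell_N)\quad\text{as }N\to\infty,\text{ for every }R>0.\tag{2.2}$$

Then, almost surely, for every $T>0$,

$$\max_{k\le T/\epsilon}|h_k^\epsilon-g_k^\epsilon|\to0\quad\text{as }\epsilon\to0.\tag{2.3}$$

If the suprema in (2.2) are $O(N^{1-\kappa})$ for some $0<\kappa\le1$, the maximum in (2.3) is $O(\epsilon^{\kappa/4})$.

(ii) In separable infinite-dimensional Hilbert space there are random LMS data, with $\bar f_k=Ef_k$ and $h_0=0$, which satisfy the hypotheses of (i) with $O(N/\log N)$ in place of $o(N/\ell_N)$, and for which

$$\limsup_{\epsilon\to0}\max_{k\le4/\epsilon}|h_k^\epsilon-g_k^\epsilon|\ge e^{-1}-e^{-2}\quad\text{a.s.}$$

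Our last result concerns smooth losses and uses neither (C1) nor (C2). Call a function $L$-smooth if its gradient is $L$-Lipschitz on $H$. Given an integer $n\ge1$, divide $\{0,\dots,N-1\}$ into consecutive blocks $I_0,I_1,\dots$ of length $n$, the last possibly shorter.

**(C3)** Each $f_k$ is differentiable. For some $L>0$ with $\lambda\triangleq\epsilon nL\le1$, each $\bar f_k$ is $L$-smooth and each block sum $\sum_{k\in I_j}f_k$ is $nL$-smooth.

For LMS, this bounds the largest eigenvalue of the sample correlation matrix of each block, rather than its trace. Define

$$w_k\triangleq\epsilon\sum_{l<k}(\nabla f_l-\nabla\bar f_l)(g_l),\qquad \eta\triangleq\max_{k\le N}|w_k|,$$

$$\Gamma\triangleq\lambda\lceil N/n\rceil,\qquad \mathcal E\triangleq\epsilon\sum_{k<N}\big(f_k(g_{n\lfloor k/n\rfloor})+\bar f_k(g_k)\big).$$

None of these quantities involves the iterates $h_k$, $k\ge1$.

**Proposition 2.4:** Under (C0) and (C3),

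$$\max_{k\le N}|h_k-g_k+w_k|\le C\big(\sqrt\Gamma\,\eta+\lambda\ell\sqrt{\mathcal E}\big),\tag{2.4}$$

$$\eta\le C(1+\Gamma)\Big(\max_{k\le N}|h_k-g_k|+\lambda\ell\sqrt{\mathcal E}\Big).\tag{2.5}$$

The following examples illustrate the conditions. In each of them, $\bar f_k=Ef_k$.

*Example 2.1:* Let $d<\infty$, and let $\{f_k\}$ be a stationary ergodic sequence of nonnegative convex losses with $Ef_0(x)<\infty$ for all $x$. The ergodic theorem applies simultaneously at all rational points. For convex functions, this convergence is uniform on compact sets [15, Theorem 10.8]. Hence (2.2) and (2.3) hold.

*Example 2.2:* Consider the sign algorithm, $f_k(x)=|\psi_{k+1}-\langle Y_k,x\rangle|$, with $h_0=0$. Suppose the pairs $(Y_k,\psi_{k+1})$ are independent, $E\psi_{k+1}^2\le1$, and $E\langle Y_k,x\rangle^2\le|x|^2$. Symmetrization and contraction [10, Lemma 6.3 and Theorem 4.12] give

$$E\sup_{|x|\le R}|S_N(x)|\le2\sqrt N+4R\Big(\sum_{k<N}E|Y_k|^2\Big)^{1/2},\tag{2.6}$$

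and the suprema form a submartingale. For identically distributed pairs in $\Re^d$ and $N=\lfloor T/\epsilon\rfloor$, Doob's inequality therefore gives (C2) with $\delta=O(\sqrt{\epsilon d})$ in probability.

Now let an adversary inspect all $N$ samples and permute them, moving none by more than $m$ places. By nonnegativity, the sum of the first $n$ permuted losses lies between the sums of the first $\max\{n-m,0\}$ and the first $\min\{n+m,N\}$ original losses. So $\delta$ increases by at most $\epsilon mM$. For $d\ge3$, the deviation still tends to zero in probability provided that

$$\epsilon d\log^2d\to0\quad\text{and}\quad\epsilon m\log d\to0 .$$

An estimate based on the individual Lipschitz constants $|Y_k|\approx\sqrt d$ loses $(\epsilon m)^2d$ in each group of $m$ steps, and so requires $\epsilon md\to0$.

*Example 2.3:* Keep the independence and moment assumptions leading to (2.6), but let $H$ be separable and infinite-dimensional. Suppose $E|Y_k|^2\le(k+1)^\alpha$ with $0\le\alpha<1$, as for a filter whose length grows with time. Doob's inequality and the Borel–Cantelli lemma along $N=2^j$ give (2.2) with rate $O(N^{1-\kappa})$ for every $0<\kappa<(1-\alpha)/2$. Thus (2.3) holds, although $N^{-1}\sum_{k<N}|Y_k|$ may diverge.

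## III. Proofs of Propositions 2.1–2.4

For a finite sequence $q=\{q_k\}$ in $H$, we use the norm

$$U(q)\triangleq\max_J\Big|\sum_{k\in J}q_k\Big|,\tag{3.1}$$

where $J$ runs over all subsets of the index set. We prove the upper bounds first.

### Proof of Proposition 2.1 (i)

The constant $C_0$ will be large, so $\beta\le1$ ensures that $600\ell\delta\le1$. Use blocks $I_j$ of length

$$n=\lfloor\delta/(\epsilon M)\rfloor\ge\delta/(2\epsilon M).$$

Their number $\nu$ is at most $3\gamma/\delta$. Set $F_j=\epsilon\sum_{I_j}f_k$, $\bar F_j=\epsilon\sum_{I_j}\bar f_k$ and $\Delta_j=F_j-\bar F_j$. By (C1) and (C2),

$$0\le\bar F_j\le\delta,\qquad0\le F_j\le3\delta\qquad\text{on }\mathcal K.\tag{3.2}$$

Call a point *interior* if the closed ball of radius $1/2$ about it lies in $\mathcal K$. For interior points $x$ and $x'$, Remark 2.1 and the subgradient inequality at both points give

$$|\Delta_j(x)-\Delta_j(x')|\le8\delta|x-x'|.\tag{3.3}$$

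Let $x_j$ and $y_j$ be the values of $h_k$ and $g_k$ at $k=\min\{jn,N\}$. We show by induction that $|x_s-y_s|^2\le\beta/4$ for $0\le s\le\nu$. This is clear for $s=0$.

Suppose it holds for all $j<s$. Then $x_j$ and $y_j$ are interior for $j<s$, and Lemma A.2 applies to both recursions on $I_j$ with $\theta=3\delta$. Each recursion stays within $12\delta$ of its value at the start of the block, and

$$\langle x_j-x_{j+1},y_j-x_j\rangle\le F_j(y_j)-F_j(x_j)+C\ell\delta^2,$$
$$\langle y_j-y_{j+1},x_j-y_j\rangle\le\bar F_j(x_j)-\bar F_j(y_j)+C\ell\delta^2 .$$

Expanding the square gives

$$|x_{j+1}-y_{j+1}|^2\le|x_j-y_j|^2+2\Delta_j(y_j)-2\Delta_j(x_j)+C\ell\delta^2.\tag{3.4}$$

Divide the indices $j<s$ into consecutive groups of $m=\lceil\delta^{-1/2}\rceil$, the last possibly smaller. In a group beginning at $j_0$, Condition (C2) gives $|\sum_j\Delta_j(x_{j_0})|\le2\delta$, while $|x_j-x_{j_0}|\le12m\delta$. Hence, by (3.3),

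$$\Big|\sum_{j<s}\Delta_j(x_j)\Big|\le2\delta\Big(\frac\nu m+1\Big)+96\,\nu m\delta^2\le C\gamma\sqrt\delta.$$

The same bound holds with $y_j$ in place of $x_j$. Summing (3.4), we obtain

$$|x_s-y_s|^2\le C\gamma(\sqrt\delta+\delta\ell)\le\beta/4$$

when $C_0$ is large enough. This completes the induction. Inside a block the distance increases by at most $24\delta$, which is at most $\sqrt\beta/2$ for large $C_0$. □

### Proof of Proposition 2.4

Write $\varphi_k=\epsilon f_k$, $e_k=h_k-g_k$ and $z_k=e_k+w_k$, and put

$$q_k=\nabla\varphi_k(h_k)-\nabla\varphi_k(g_k),\qquad\xi_k=w_{k+1}-w_k .$$

Then $e_{k+1}=e_k-q_k-\xi_k$ and $z_{k+1}=z_k-q_k$.

Let $I$ be an initial segment of a block $I_j$, with first index $t$, and let $y=g_t$. Until further notice, sums over $k$ and the norm $U$ refer to $I$. Let $\mathcal E_j$ be the contribution of $I_j$ to $\mathcal E$, and set

$$D=\sum\langle q_k,e_k\rangle,\qquad V=\sum|g_{k+1}-g_k|.$$

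Lemma A.3 (ii) gives $\sum|q_k|^2\le D$. Lemma A.3 (iii), applied to $\bar f_k$ alone, gives $|\nabla\bar f_k|^2\le2L\bar f_k$, and hence $V^2\le2\lambda\mathcal E_j$. Also, for any sequence $p$, changing the order of summation gives

$$\Big|\sum\langle p_k,g_k-y\rangle\Big|\le U(p)V.\tag{3.5}$$

We first bound $U(\xi)$ and $U(q)$. Let $r_k=\nabla\varphi_k(g_k)-\nabla\varphi_k(y)$, and let $B_k$ be as in Lemma A.3. That lemma, convexity and (3.5) give

$$\frac{U(r)^2}{2\lambda}\le\sum B_k(y,g_k)\le\sum\langle r_k,g_k-y\rangle\le U(r)V .$$

Thus $U(r)\le2\lambda V$ and $\sum B_k(y,g_k)\le2\lambda V^2$. Since $\xi_k=\nabla\varphi_k(y)+r_k+(g_{k+1}-g_k)$, Lemma A.3 (iii) yields

$$U(\xi)\le4\sqrt{2\lambda\mathcal E_j}.\tag{3.6}$$

Next, use the identity

$$B_k(y,h_k)=B_k(g_k,h_k)+B_k(y,g_k)+\langle q_k,g_k-y\rangle$$

and the inequality $B_k(g_k,h_k)\le\langle q_k,e_k\rangle$. By Lemma A.3 (i) and (3.5),

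$$U(q+r)^2\le2\lambda\big(D+2\lambda V^2+U(q)V\big).$$

Since $U(q)^2\le2U(q+r)^2+2U(r)^2$ and $4\lambda VU(q)\le\frac12U(q)^2+8\lambda^2V^2$, it follows that

$$U(q)^2\le8\lambda D+48\lambda^2V^2.\tag{3.7}$$

To prove (2.4), put $X=\eta+13\ell U(\xi)$. Writing $w_k=w_t+\sum_{t\le l<k}\xi_l$ and applying Lemma A.1, we find $|\sum\langle q_k,w_k\rangle|\le U(q)X$. The increase of $|z_k|^2$ over $I$ is therefore

$$\begin{aligned}-2D-2\sum\langle q_k,w_k\rangle+\sum|q_k|^2&\le-D+\frac{U(q)^2}{8\lambda}+8\lambda X^2\\&\le6\lambda V^2+8\lambda X^2\\&\le C(\lambda\eta^2+\lambda^2\ell^2\mathcal E_j),\end{aligned}$$

by (3.6) and (3.7). Summing over blocks proves (2.4).

To prove (2.5), put $e^*=\max_{k\le N}|e_k|$. Substitute $e_k=e_t-\sum_{t\le l<k}(q_l+\xi_l)$ in the definition of $D$. Lemma A.1 gives

$$D\le U(q)\big(e^*+13\ell U(\xi)\big)+\tfrac12\sum|q_k|^2,$$

and the last term is at most $D/2$. Combining this with (3.6) and (3.7), we get

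$$U(q)\le C\lambda\big(e^*+\ell\sqrt{\lambda\mathcal E_j}\big).$$

Summing over blocks and using the Cauchy–Schwarz inequality gives

$$\max_{k\le N}|z_k|\le C\big(\Gamma e^*+\lambda\ell\sqrt{\Gamma\mathcal E}\big).$$

Since $w_k=z_k-e_k$, (2.5) follows. □

### Proof of Proposition 2.1 (ii)

A polynomial $Q$ of degree at most two satisfies

$$2\langle\nabla Q(y),v\rangle=Q(y+v)-Q(y-v),\qquad\langle v,\nabla^2Q\,v\rangle=Q(y+v)+Q(y-v)-2Q(y).$$

Use the blocks from part (i). By these identities, (C1), (C2) and (3.2), the Hessians of $\bar f_k$, $F_j$ and $\epsilon S_k$ have norms at most $2M$, $6\delta$ and $4\delta$, respectively. Also $|\epsilon\nabla S_k(g_k)|\le\delta$.

Hence (C3) holds with $L=12M$, and

$$6\delta\le\lambda\le12\delta,\qquad\Gamma\le36\gamma,\qquad\mathcal E\le10\gamma.$$

Summation by parts gives

$$w_k=\epsilon\nabla S_k(g_k)-\sum_{l<k}\epsilon\nabla^2S_{l+1}\,(g_{l+1}-g_l),$$

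so $\eta\le\delta+4\delta\gamma$ by Remark 2.1. The result now follows from (2.4). □

### Proof of Proposition 2.2

The upper bounds follow from Proposition 2.1. For the lower bounds we give three periodic examples, in which $\bar f$ denotes the average loss over a period. Unused coordinates may be added to any of them.

*1) The term $\delta^{1/4}$.* Let $\tau=\sqrt\delta/100$ and $\epsilon=\tau/K$, where $K$ is a large integer. On $\Re^2$ define

$$f^\pm(u,z)=\max\{2|z|,\,3\tau\mp z\}+\tfrac12\big(z-\tau/2-\sqrt\tau\,u\big)_+ .$$

Use $f^+$ for $12K$ steps, then $f^-$ for $12K$ steps, and repeat. Take $h_0=0$ and $N=\lfloor1/(4\epsilon)\rfloor$.

The average $\bar f$ is constant near the origin, so $g_k=0$ for all $k$. Condition (C1) holds on the unit ball with $M=4$ and $\gamma=1$. The functions $f^\pm$ agree for $|z|\ge3\tau$, and $|f^\pm-\bar f|\le3\tau$ everywhere. Thus $\epsilon|S_n|\le36\tau^2\le\delta$, and (C2) holds for large $K$.

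Write $h_k=(u_k,z_k)$. The sequence $u_k$ is nondecreasing and is at most $\sqrt\tau/8$ for $k\le N$. Each step changes $z_k$ by at most $3\epsilon$, and moves it towards zero when $|z_k|>\tau$. Hence $|z_k|\le2\tau$.

Under $f^+$, the coordinate $z_k$ rises by at least $\epsilon/2$ whenever $z_k<\tau$. It is therefore at least $\tau-3\epsilon\ge3\tau/4$ during the last $6K$ steps of each such phase. At these steps the second term of $f^+$ is positive, so $u_k$ rises by $\epsilon\sqrt\tau/2$. There are $\lfloor1/(96\tau)\rfloor\ge1/(192\tau)$ complete periods. Consequently

$$u_N\ge\sqrt\tau/64\ge c\delta^{1/4}.$$

*Common notation for the other two examples.* We work in $\Re\oplus\mathbb C^m$, regarded as a real space with points $(u,x)$, where $m=\lfloor(d-1)/2\rfloor$. Let

$$H_m=\sum_{j\le m}1/j\asymp\log d,\qquad\tau=\min\{\delta/8,\,1/H_m\}.$$

Take $Z_k$, $W_k$ and $\sigma$ from Lemma A.4, with $\Lambda=\{1,\dots,m\}$ and period $P$. Put $\epsilon=\tau/P$, $a=\epsilon m/2$ and $b=\epsilon\sigma$. As $P\to\infty$,

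$$a\to0,\qquad b\to\frac{\tau H_m}{2\pi}\asymp\min\{1,\delta\log d\}.\tag{3.8}$$

We take $P$ large, so that in particular $a,b\le1/2$. Let $\mathcal K$ be the ball of radius 2 about the origin. For nonnegative losses of period $P'$, the bound $\bar f\le M$ implies $|S_n|\le P'M$. So (C2) holds whenever $\epsilon P'M\le\delta$.

*2) The term $(\delta\log d)^{1/2}$.* The first example suffices when $m<1000$. Assume $m\ge1000$, so that $H_m>2\pi$ and $b\ge\tau$. Let

$$f_k(u,x)=\big(\langle Z_k,x\rangle+2b\big)_++\big(\langle iZ_k,x\rangle-b/2-\sqrt b\,u\big)_+$$

and $N=\lfloor1/(8\epsilon)\rfloor$. Then

$$h_k=\big(\epsilon k\sqrt b,\ -\epsilon(1+i)W_k\big),\qquad k\le N,$$

solves (1.2). Indeed, by Lemma A.4 the two arguments of $(\cdot)_+$ at $h_k$ are $a+b$ and $a+b/2-\epsilon kb$. Both are positive, so the gradient is $(-\sqrt b,(1+i)Z_k)$.

Write $g_k=(u_k,x_k)$, with $g_0=h_0$. By Lemma A.4 (iii), $\bar f$ is $\sqrt2$-Lipschitz in $x$, and Jensen's inequality gives $\bar f(u,x)\ge\bar f(u,0)$. Hence $|x_{k+1}|^2\le|x_k|^2+2\epsilon^2$. Since $|x_0|^2\le\pi^2\tau^2/48$, we have $|x_k|\le\tau/2$ for all $k\le N$ when $P$ is large.

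By Chebyshev's inequality, the fraction of indices $l$ in a period with $\langle iZ_l,x_k\rangle\ge b/2$ is at most $2|x_k|^2/b^2\le1/2$. The sequence $u_k$ is nondecreasing from zero, so only these indices can contribute to its increments. Therefore $u_{k+1}-u_k\le\epsilon\sqrt b/2$, and

$$|h_N-g_N|\ge\epsilon N\sqrt b/2\ge c\sqrt b .$$

Finally, $|g_k|\le1$, and $\bar f\le\sqrt2|x|+2b+\sqrt b|u|\le8$ on $\mathcal K$. So (C1) and (C2) hold with $M=8$ and $\gamma=1$. The required bound follows from (3.8).

*3) The LMS algorithm.* We describe the data in slightly greater generality for later use. Given $\Lambda$, $P$, $\epsilon$, $s>0$ and $u_*\in\Re$, put $a=\epsilon s^2|\Lambda|/2$ and $b=\epsilon s^2\sigma$, and define

$$\begin{aligned}Y_{2k}&=(0,\,sZ_k),&\psi_{2k+1}&=1-a,\\Y_{2k+1}&=(1,\,isZ_k),&\psi_{2k+2}&=u_*-b.\end{aligned}\tag{3.9}$$

Then

$$h_{2k}=(u_*,\,\epsilon sW_k),\qquad h_{2k+1}=h_{2k+2}\tag{3.10}$$

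solves (1.1). Indeed, Lemma A.4 shows that the prediction error is 1 at even steps and 0 at odd steps.

Now take $s=1$, $u_*=0$ and the parameters preceding (3.8). The period is $2P$, and

$$\bar f(u,x)=\tfrac14\big[(1-a)^2+(u+b)^2+|x|^2\big].$$

With $N=\lfloor1/(4\epsilon)\rfloor$, Conditions (C1) and (C2) hold with $M=4$ and $\gamma=1$. The first coordinate of $h_N$ is zero, while that of $g_N$ is $-b\,(1-(1-\epsilon/2)^N)$. Thus $|h_N-g_N|\ge cb$, and (3.8) completes the proof. □

### Proof of Proposition 2.3

(i) Fix a path satisfying the hypotheses, fix $T>0$, and let $N=\lfloor T/\epsilon\rfloor$. Put $R^2=1+2T\sup_k\bar f_k(h_0)$. Let $\mathcal K$ be the ball of radius $R+1$ about $h_0$, and let $M>0$ bound all $\bar f_k$ there. Convexity and nonnegativity give

$$|g_{k+1}-h_0|^2\le|g_k-h_0|^2+2\epsilon\bar f_k(h_0)+\epsilon^2|\bar f_k'(g_k)|^2.$$

By Remark 2.1 and induction, $|g_k-h_0|\le R$ for $k\le N$ once $\epsilon TM^2\le1$. So (C1) holds with $\gamma=\max\{1,TM\}$.

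The sequence $N/\ell_N$ is nondecreasing and unbounded. Hence (2.2) gives (C2) with $\delta=o(1/\ell_N)$, and Proposition 2.1 (i) gives (2.3). Under the stronger hypothesis we may take $\delta$ to be a constant multiple of $\epsilon^\kappa$. Then $\delta\ell_N=O(\sqrt\delta)$, which gives the stated rate.

(ii) Let $H$ consist of the pairs $(u,x)$, where $u$ is real and $x$ is a square-summable complex sequence. Begin with the data

$$Y_{2k}=0,\quad\psi_{2k+1}=1,\qquad Y_{2k+1}=(1,0),\quad\psi_{2k+2}=-1,$$

and denote their losses by $f_k^0$. We modify these data on a sparse sequence of epochs.

For epoch $\mu=1,2,\dots$, choose a large integer $J=J_\mu$ and set

$$P=P_\mu=J^4,\qquad\epsilon=\epsilon_\mu=1/P,\qquad\Lambda=\{J+1,\dots,J^2\}.$$

Use (3.9) for $P\le k<2P$, with $u_*=e^{-1}-1$ and with $s$ chosen so that $b=e^{-1}$. Note that $u_*-b=-1$. Since $\epsilon\sigma\sim(\log J)/(2\pi)$, we have

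$$s^2=O(1/\log P),\qquad a=O(J^{-2}),\qquad\epsilon|W_k|\le J^{-1/2}.\tag{3.11}$$

Choose the $J_\mu$ successively so that $P_\mu\ge P_{\mu-1}^2$ and $|h^{\epsilon_\mu}_{4P_{\mu-1}}|\le1/\mu$. This is possible because each fixed iterate tends to $h_0=0$ as the gain tends to zero.

Run LMS with gain $\epsilon_\mu$. Between times $4P_{\mu-1}$ and $2P_\mu$, the component $x$ is unchanged, and $u+1$ is multiplied by

$$(1-\epsilon_\mu)^{P_\mu-2P_{\mu-1}}\to e^{-1}.$$

So at time $2P_\mu$ the iterate is within $o(1)$ of the solution (3.10). During the epoch, $\epsilon_\mu|Y_k|^2\le1$, and the LMS steps are nonexpansive. The first coordinate of $h_{4P_\mu}^{\epsilon_\mu}$ therefore tends to $e^{-1}-1$.

Within an epoch, the losses at steps $2k$ and $2k+1$ exceed the unmodified ones by

$$\tfrac12(a^2-2a)-(1-a)s\langle Z_k,x\rangle+\tfrac12s^2\langle Z_k,x\rangle^2$$

and

$$(1+u)s\langle iZ_k,x\rangle+\tfrac12s^2\langle iZ_k,x\rangle^2,$$

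respectively. By Lemma A.4 and (3.11), the partial sums of these differences are

$$O(aP+sPJ^{-1/2}+s^2P)=O(P/\log P)$$

on bounded sets. Epoch $\mu$ begins at time $2P_\mu$, and $P_\mu\ge P_{\mu-1}^2$. Consequently $\sum_{k<N}(f_k-f_k^0)=O(N/\log N)$ on bounded sets.

Finally, multiply the $j$th complex coordinate of every regressor by $\omega_j$, where the $\omega_j$ are independent and uniform on the unit circle. This isometry changes neither the first coordinate of $h_k$ nor the last estimate.

Outside the epochs, $Ef_k=f_k^0$. Inside an epoch, $Ef_k-f_k^0$ equals $\frac14s^2\sum_{j\in\Lambda}|x_j|^2$, plus $\frac12(a^2-2a)$ at even steps. Thus the $Ef_k$ are uniformly bounded on bounded sets, and $S_N=O(N/\log N)$ there. The averaged recursion has $x=0$ throughout, and its first coordinate at time $4P_\mu$ is

$$(1-\epsilon_\mu)^{2P_\mu}-1\to e^{-2}-1 .$$

Comparing the two first coordinates proves (ii). □

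## IV. Discussion

Propositions 2.1 and 2.2 separate two sources of error. The term $\delta^{1/4}$ is already present in the plane and disappears for quadratic losses. The logarithm arises from the order in which high-dimensional data are presented. In (3.10), the iterate travels around a loop of diameter $O(\delta)$, but its inner product with the next regressor has size $\delta\log d$ at every second step.

Proposition 2.4 shows when this effect can be ignored. If $\Gamma$ is bounded and $\lambda\ell\sqrt{\mathcal E}=o(\eta)$, the deviation has the same order as $\eta$. If also $\Gamma\to0$, then $h_k-g_k=-w_k+o(\eta)$ uniformly in $k$. A law of the iterated logarithm for the noise sums then passes to the algorithm with the same constant.

The logarithm in the remainder of (2.4) cannot be dropped. In the LMS example with $\delta\log d\le1/12$, the proof of Proposition 2.1 (ii) gives $\eta,\lambda=O(\delta)$ and $\Gamma,\mathcal E=O(1)$. The deviation, however, has order $\delta\log d$.

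Nonnegativity is also essential. In the notation of Lemma A.4, take $\Lambda=\{1,\dots,m\}$ with $m\ge8$, $\tau=m^{-1/2}$, and $\epsilon=\tau/P$ with $P$ large. Define $c_k$ by $\epsilon c_k=(Z_k-Z_{k+1})/m-\epsilon Z_k$, and consider the convex losses

$$f_k(u,x)=\langle c_k,x\rangle+\big(\langle Z_k,x\rangle-\tfrac12-u\big)_+ .$$

Then $h_k=(\epsilon k,Z_k/m)$ solves (1.2) for $k\le N=\lfloor1/(8\epsilon)\rfloor$. The partial sums of $\epsilon c_k$ have norm at most $3\tau$ and vanish over a period. The argument of the second example in the proof of Proposition 2.2 shows that the first coordinate of $g_N$ is at most $\epsilon N/2$. It also gives (C1) and (C2) with $M=8$, $\gamma=1$ and $\delta=14\tau$. So, without nonnegativity of the $f_k$, a deviation of order one can occur when $\delta$ is of order $d^{-1/2}$.

Our sharpness statements are worst-case statements in $\delta$ and $d$; particular data models may admit better bounds. We have not optimized the dependence on $\gamma$, and we make no claim for infinite time frames or nonconvex losses. The uniform bound on the mean losses in (C1) is also stronger than the Cesàro bound used for linear recursions in [6].

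## Appendix
## Technical Results

Throughout, $U$ is the norm (3.1). In Lemmas A.1 and A.2, $\ell$ may be any number that is at least $1+\log\min\{d,n\}$. The first lemma is a version of the classical estimate for triangular sums (cf. [8], [14]). It is the only place where the dimension enters the upper bounds.

**Lemma A.1:** For sequences $p_0,\dots,p_{n-1}$ and $q_0,\dots,q_{n-1}$ in $H$,

$$\sum_k|q_k|^2\le4U(q)^2,\qquad\Big|\sum_{l<k}\langle p_k,q_l\rangle\Big|\le13\,\ell\,U(p)U(q).$$

*Proof:* Write $q(J)=\sum_{k\in J}q_k$. For disjoint sets $J_1,J_2,\dots$ and any choice of signs, $|\sum_r\pm q(J_r)|\le2U(q)$. Averaging the square over all signs gives

$$\sum_r|q(J_r)|^2\le4U(q)^2,\tag{A.1}$$

which includes the first assertion.

Partition the indices into $m$ consecutive intervals. Add empty intervals until their number is a power of two, and bisect the list repeatedly. Each pair $l<k$ lying in different intervals is separated at exactly one bisection.

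The bisections at one level contribute $\sum_r\langle p(R_r),q(L_r)\rangle$, where the left halves $L_r$ are disjoint and so are the right halves $R_r$. By (A.1) and the Cauchy–Schwarz inequality, this is at most $4U(p)U(q)$ in absolute value. Hence the pairs in different intervals contribute at most $4\lceil\log_2m\rceil U(p)U(q)$. Taking singleton intervals proves the lemma when $n\le d$.

Now let $d<n$, and assume $U(q)>0$. Summing positive and negative parts in each coordinate gives $\sum|p_k|\le2dU(p)$ and $\sum|q_k|\le2dU(q)$. Group the indices $k$ according to the integer part of

$$\frac d{U(q)}\sum_{l<k}|q_l| .$$

This produces at most $2d^2+1$ intervals. For each $k$, the sum of $|q_l|$ over earlier indices in the same interval is less than $U(q)/d$. Pairs within intervals therefore contribute at most $2U(p)U(q)$. Finally,

$$4\lceil\log_2(2d^2+1)\rceil+2\le13(1+\log d).\qquad\square$$

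The next lemma is the main step in the proof of Proposition 2.1 (i). It shows that a block of steps acts like one subgradient step for the sum of its losses, using only a bound on that sum.

**Lemma A.2:** Let $\varphi_0,\dots,\varphi_{n-1}$ be continuous, convex and nonnegative on $H$. Suppose that $F=\sum_k\varphi_k\le\theta$ on the closed ball of radius $1/2$ about $x_0$, where $200\ell\theta\le1$. Let $x_{k+1}=x_k-q_k$, where $q_k$ is a subgradient of $\varphi_k$ at $x_k$. Then $U(q)\le4\theta$, so that $|x_k-x_0|\le4\theta$ for $k\le n$. Moreover,

$$F(v)\ge F(x_0)+\langle x_0-x_n,\,v-x_0\rangle-136\,\ell\theta^2\qquad\text{for all }v\in H.$$

*Proof:* Put

$$D_k=\varphi_k(x_0)-\varphi_k(x_k)-\langle q_k,x_0-x_k\rangle\ge0.$$

The subgradient inequality at $x_k$ reads

$$\varphi_k(v)\ge\varphi_k(x_0)+\langle q_k,v-x_0\rangle-D_k.\tag{A.2}$$

Let $U_m=U(q_0,\dots,q_{m-1})$ and $D^{(m)}=\sum_{k<m}D_k$. For any $J\subset\{0,\dots,m-1\}$, nonnegativity gives $0\le\sum_{k\in J}\varphi_k\le\theta$ on the ball. Sum (A.2) over $J$, and maximize over $v$ in the ball and then over $J$. This gives

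$$U_m\le2\theta+2D^{(m)}.\tag{A.3}$$

In the same way, if $p_k$ is a subgradient of $\varphi_k$ at $x_0$, then $U(p)\le2\theta$.

Convexity gives $D_k\le\langle p_k-q_k,x_0-x_k\rangle$, and $x_0-x_k=\sum_{l<k}q_l$. Hence, by Lemma A.1,

$$\begin{aligned}D^{(m)}&\le\sum_{l<k<m}\langle p_k,q_l\rangle+\frac12\sum_{k<m}|q_k|^2-\frac12\Big|\sum_{k<m}q_k\Big|^2\\&\le26\,\ell\theta U_m+2U_m^2.\end{aligned}\tag{A.4}$$

We prove $U_m\le4\theta$ by induction, starting from $U_0=0$. If it holds for some $m<n$, then $|x_m-x_0|\le1/4$. Remark 2.1, with radius $1/4$, gives $|q_m|\le4\theta$, so $U_{m+1}\le8\theta$. Now (A.3) and (A.4) yield

$$U_{m+1}\le2\theta+(52\ell\theta+32\theta)U_{m+1}\le2\theta+\tfrac12U_{m+1},$$

which completes the induction.

By (A.4), $D^{(n)}\le136\ell\theta^2$. Summing (A.2) over all $k$ finishes the proof. □

The following lemma, used for Proposition 2.4, extends the usual co-coercivity inequality [4] to gradients evaluated at different points.

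**Lemma A.3:** Let $\{\varphi_k\}$ be finitely many differentiable, convex, nonnegative functions whose sum is $\lambda$-smooth. Put

$$B_k(y,x)=\varphi_k(y)-\varphi_k(x)-\langle\nabla\varphi_k(x),y-x\rangle.$$

For every set $J$ of indices and all points $x_k$, $x$ and $y$:

(i) $\big|\sum_{k\in J}(\nabla\varphi_k(x_k)-\nabla\varphi_k(y))\big|^2\le2\lambda\sum_{k\in J}B_k(y,x_k)$;

(ii) $|\nabla\varphi_k(x)-\nabla\varphi_k(y)|^2\le\lambda\langle\nabla\varphi_k(x)-\nabla\varphi_k(y),x-y\rangle$;

(iii) $\big|\sum_{k\in J}\nabla\varphi_k(y)\big|^2\le2\lambda\sum_{k\in J}\varphi_k(y)$.

*Proof:* The numbers $B_k(y+v,y)$ are nonnegative, and their sum over all indices is at most $\lambda|v|^2/2$. Therefore

$$\sum_{k\in J}\varphi_k(y+v)\le\sum_{k\in J}\big(\varphi_k(y)+\langle\nabla\varphi_k(y),v\rangle\big)+\frac\lambda2|v|^2.\tag{A.5}$$

The left side is nonnegative, so minimizing the right side over $v$ gives (iii). By convexity, the left side is also at least

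$$\sum_{k\in J}\big(\varphi_k(y)-B_k(y,x_k)+\langle\nabla\varphi_k(x_k),v\rangle\big).$$

Inserting this in (A.5) and optimizing over $v$ gives (i). For (ii), apply (i) with $J=\{k\}$, exchange $x$ and $y$, and add the two inequalities. □

The last lemma supplies the vectors for the lower bounds. We regard a complex coordinate space as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\sum_j\bar x_jy_j$.

**Lemma A.4:** Let $P$ be a positive integer, let $\Lambda$ be a set of integers in $[1,P/2)$, and let $\zeta=e^{2\pi i/P}$. Define

$$Z_k=(\zeta^{jk})_{j\in\Lambda},\qquad W_k=\Big(\frac{\zeta^{jk}}{\zeta^j-1}\Big)_{j\in\Lambda},\qquad\sigma=\frac12\sum_{j\in\Lambda}\cot\frac{\pi j}P .$$

Then:

(i) $W_{k+1}-W_k=Z_k$ and $|W_k|^2\le\frac{P^2}{16}\sum_{j\in\Lambda}j^{-2}$.

(ii) $\langle Z_k,W_k\rangle=-|\Lambda|/2$ and $\langle iZ_k,W_k\rangle=\langle iZ_k,W_{k+1}\rangle=-\sigma$.

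(iii) For $x\in\mathbb C^\Lambda$, the averages of $\langle Z_k,x\rangle$ and $\langle Z_k,x\rangle^2$ over a period are $0$ and $|x|^2/2$. The same holds with $iZ_k$ in place of $Z_k$.

*Proof:* The identity in (i) is immediate, and the bound follows from $|\zeta^j-1|=2\sin(\pi j/P)\ge4j/P$. Part (ii) follows from

$$\frac1{\zeta^j-1}=-\frac12-\frac i2\cot\frac{\pi j}P$$

and $\langle iZ_k,Z_k\rangle=0$.

For (iii), let $X_k=\sum_j\zeta^{-jk}x_j$. Since $0<j+j'<P$ for $j,j'\in\Lambda$, the averages of $X_k$, $X_k^2$ and $|X_k|^2$ are $0$, $0$ and $|x|^2$. The two inner products are the real and imaginary parts of $X_k$. □
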